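\documentclass[conference,a4paper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof that the Hypercuboid Shuffle Is Within a Factor of Two of Optimal for Its File and Function Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded distributed computing (CDC) saves communication in MapReduce by mapping each file at $r$ nodes. Woolsey, Chen and Ji gave a CDC scheme for heterogeneous networks, now called the hypercuboid scheme, in which every transmission serves $r-1$ nodes. For $r\geq 2$ and independent uniform intermediate values, they proved that its communication load is at most $2r/(r-1)\leq 4$ times the minimum for the same file and function assignment. We give a short, self-contained proof under the same assumptions, with the factor $r/(r-1)\leq 2$. This factor is exact for $r=2$. The lower bound we need is a special case of a known bound that was proved by induction over sets of nodes. We obtain it by writing one inequality for each node and adding, as in the proof of Shearer's lemma.
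\end{abstract}

\section{Introduction}

Coded distributed computing (CDC) \cite{li} uses repeated computation to reduce the traffic in systems such as MapReduce \cite{dean}. Nodes first turn their stored files into intermediate values (Map), then exchange these values (Shuffle), and finally combine them into outputs (Reduce). If several nodes map each file, then one coded transmission can serve several receivers, since each can cancel the values meant for the others.

In \cite{wcj}, Woolsey, Chen and Ji designed a CDC scheme for nodes with unequal storage, giving more Reduce functions to the nodes that store more files. The design was developed further in \cite{wcj2} under the name \emph{hypercuboid}. The main result of \cite{wcj} has two parts. First, the communication load of the scheme is $L_{\rm c}=L_{\rm u}/(r-1)$, where $r$ is the number of copies of each file and the uncoded load $L_{\rm u}$ is given explicitly \cite[Theorems 1 and 2]{wcj}. Second, $L_{\rm c}\leq 4L^*$, where $L^*$ is the optimal load for the same file and function assignment \cite[Theorem 4]{wcj}. Their proof adapts the permutation argument of \cite{wan} and yields $L^*\geq L_{\rm u}/(2r)$.

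A second route to such bounds is an induction over subsets of nodes, introduced in \cite{li}. The authors of \cite{yu} extended it to arbitrary assignments, and their bound was applied to heterogeneous networks in \cite{wang}. The authors of \cite{krishnan} found the same bound independently and used it to simplify several converses in caching and computing. When applied to the hypercuboid assignment, it gives $L^*\geq L_{\rm u}/r$.

\textit{Contributions}: We prove both parts of the main result of \cite{wcj}, in the same model and for all $r\geq2$, using only elementary properties of entropy. Our contribution is a direct proof of $L^*\geq L_{\rm u}/r$ that needs neither a permutation of the nodes nor an induction over them. It rests on one observation: an intermediate value is computed or requested by at most $r+1$ nodes. We have not seen this derivation elsewhere. The inequality itself is contained in \cite{yu,krishnan}, and the counting step is the chain-rule proof of Shearer's lemma \cite{shearer}, due to Llewellyn and Radhakrishnan (see \cite{samotij}). A mutual information form of that lemma is also used in communication complexity \cite{gkr}. The achievable scheme is that of \cite{wcj}. We only write it in coordinates, so that one count gives both $L_{\rm u}$ and $L_{\rm c}$.

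\paragraph*{Notation Convention}
We write $[n]=\{1,\ldots,n\}$ and $\oplus$ for bitwise XOR. Entropies are in bits.

\section{Network Model and Problem Formulation}
\label{sec:model}

We use the model of \cite{li,wcj}. There are $K$ nodes, $N$ files and $Q$ output functions. Each pair of a function and a file has an \emph{intermediate value} (IV) of $T$ bits. The $QN$ IVs are independent and uniformly distributed. This assumption is explicit in \cite{li} and underlies the entropy calculations in \cite[Appendix B]{wcj}.

Each file is stored by at least one node, and each function is assigned to exactly one node. Node $k$ computes the collection $A_k$ of all IVs of the files it stores. It \emph{requests} the collection $R_k$ of IVs that belong to its functions and are not in $A_k$.

In a Shuffle phase, each node $k$ broadcasts a message $Z_k$ of fixed length $\ell_k$ bits, which is a function of $A_k$. Write $Z=(Z_1,\ldots,Z_K)$. The Shuffle phase is \emph{valid} if, for every $k$, the pair $(Z,A_k)$ determines $R_k$. Its communication load and the uncoded load are, respectively,
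\begin{equation}
L=\frac{\sum_k \ell_k}{QNT},\qquad L_{\rm u}=\frac{\sum_k |R_k|}{QN},
\end{equation}
where $|R_k|$ is the number of IVs in $R_k$. For a fixed file and function assignment, $L^*$ is the infimum of $L$ over valid Shuffle phases.

\section{An Example}

We illustrate both arguments on the $7$-node network of \cite{wcj}. Label $N=12$ files by the points $x\in[2]\times[2]\times[3]$. For each coordinate $i$ and each value $a$ of that coordinate, node $(i,a)$ stores the files with $x_i=a$. A node has two functions if $i\leq2$ and one if $i=3$, so $Q=11$.

Consider the three nodes that store the file $(1,1,1)$. Node $(1,1)$ requests two IVs $\alpha,\alpha'$ from file $(2,1,1)$. Node $(2,1)$ requests two IVs $\beta,\beta'$ from file $(1,2,1)$. Node $(3,1)$ requests IVs $\gamma,\gamma'$ from files $(1,1,2)$ and $(1,1,3)$. In the array
\[
\begin{pmatrix}
0&\alpha&\alpha'\\
\beta&0&\beta'\\
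\gamma&\gamma'&0
\end{pmatrix},
\]
node $(j,1)$ wants row $j$ and knows the other two rows. It sends the XOR of column $j$, and decodes its row from the other two transmissions. Repeating this at all $12$ points delivers the $72$ requested IVs in $36$ transmissions. Thus $L_{\rm u}=6/11$ and $L_{\rm c}=3/11$.

Now take any valid Shuffle phase, and add up, over the nodes $k$, the information that $Z$ carries about $(A_k,R_k)$. Each node accounts for its own message and for its requests, so the total is at least $H(Z)+72T$. Each IV concerns at most four nodes, so the total is at most $4H(Z)$. Both steps are proved in Appendix~\ref{app:bound}. Hence $H(Z)\geq24T$ and $L^*\geq2/11$. The bound in \cite{wcj} is $1/11$.

\section{General Achievable Scheme}
\label{sec:scheme}

This section restates the scheme of \cite{wcj}. Fix integers $r\geq2$, $m_1,\ldots,m_r\geq2$ and $\eta\geq1$, and a positive common multiple $q$ of $m_1-1,\ldots,m_r-1$. Put
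\begin{equation}
\mathcal{G}=[m_1]\times\cdots\times[m_r],\qquad S=\sum_{i=1}^r\frac{m_i}{m_i-1}.
\end{equation}
In \cite{wcj}, equal side lengths are grouped into classes, so $S$ appears there as $\sum_p r_pm_p/(m_p-1)$. Our $\eta$ and $q$ are their $\eta_1$ and $\eta_2Y$.

The nodes are the pairs $(i,a)$ with $i\in[r]$ and $a\in[m_i]$. The files form disjoint batches $\mathcal{B}_x$, $x\in\mathcal{G}$, of $\eta$ files each. Node $(i,a)$ stores the batches with $x_i=a$ and is assigned $q/(m_i-1)$ functions. Therefore $N=\eta|\mathcal{G}|$, $Q=qS$, and every file is stored by exactly $r$ nodes.

For $x\in\mathcal{G}$ and $i\in[r]$, the \emph{packet} $P_i(x)$ consists of the IVs that node $(i,x_i)$ requests from the batches $\mathcal{B}_y$ for which $y$ differs from $x$ in coordinate $i$ and nowhere else. There are $m_i-1$ such batches, so every packet has $\eta q$ IVs. As in \cite{wcj}, packets are cut into $r-1$ equal pieces, so we take $\eta qT$ to be divisible by $r-1$.

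\begin{itemize}
\item {\bf Map Phase:} Every node computes all IVs of its files.
\item {\bf Shuffle Phase:} For each $x\in\mathcal{G}$, form an $r\times r$ array with zeros on the diagonal and the $r-1$ pieces of $P_i(x)$ in the rest of row $i$. For each $j\in[r]$, node $(j,x_j)$ broadcasts the XOR of column $j$.
\item {\bf Reduce Phase:} Every node evaluates its functions from its computed and decoded IVs.
\end{itemize}

\section{Achievable Computation and Communication Load}

The computation load, that is, the number of times each IV is computed, is $r$. The next theorem gives the two communication loads \cite[Theorems 1 and 2]{wcj}.

\begin{theorem}
\label{thm:load}
For the assignment of Section~\ref{sec:scheme}, the Shuffle phase described there is valid, and the uncoded and coded loads are
\begin{equation}
L_{\rm u}=\frac rS,\qquad L_{\rm c}=\frac{L_{\rm u}}{r-1}.
\end{equation}
\end{theorem}

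\begin{IEEEproof}
An IV requested by node $(i,a)$ from $\mathcal{B}_y$ lies in exactly one packet, namely $P_i(x)$, where $x$ is $y$ with coordinate $i$ changed to $a$. So the $r|\mathcal{G}|$ packets partition the requested IVs, and $L_{\rm u}=r|\mathcal{G}|\eta q/(QN)=r/S$.

For $i\neq j$, every batch $\mathcal{B}_y$ contributing to $P_i(x)$ has $y_j=x_j$. Hence node $(j,x_j)$ knows every row of the array at $x$ except row $j$. Since the diagonal is zero, it can form the XOR of column $j$. From the XOR of each other column it recovers the entry in row $j$. The Shuffle phase is therefore valid. Each transmission has the length of one piece and delivers $r-1$ pieces, and each piece is delivered once, so $L_{\rm c}=L_{\rm u}/(r-1)$.
\end{IEEEproof}

\section{Comparison to Existing Converse Proofs}

It remains to bound $L^*$ from below. The proof in \cite{wcj} first establishes a bound for an arbitrary permutation of the nodes, by conditioning successively on what each node knows and decodes \cite[Theorem 3]{wcj}. It then chooses a permutation that begins with the nodes of one coordinate, evaluates the resulting conditional entropies from the placement, and sums an arithmetic series. The result is $L^*\geq 1/(2S)$.

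The bound of \cite[Lemma 1]{yu} and \cite[Theorem 1]{krishnan} is
\begin{equation}
\label{eq:known}
L^*\geq\frac1{QN}\sum_{s,d\geq1}\frac{d}{s+d-1}\,a_{s,d},
\end{equation}
where $a_{s,d}$ counts the IVs computed by exactly $s$ nodes and requested by exactly $d$ others. It is easy to apply, but its proof formulates a bound for every subset of nodes and combines cut-set inequalities in an induction on the size of the subset.

The proof below uses neither result. It consists of the single chain \eqref{eq:node}, summed over the nodes, and the only property of the placement that it uses is the number of copies of a file. On the hypercuboid it doubles the bound of \cite{wcj} and matches \eqref{eq:known}. We do not reprove \eqref{eq:known} in general.

\section{Optimality}

We first state the lower bound, which does not depend on the hypercuboid structure.

\begin{theorem}
\label{thm:bound}
In the model of Section~\ref{sec:model}, suppose that every file is stored by at most $r$ nodes. Then $L^*\geq L_{\rm u}/r$.
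\end{theorem}

The proof is in Appendix~\ref{app:bound}. Together with Theorem~\ref{thm:load}, it gives \cite[Theorem 4]{wcj} with $2$ in place of $4$.

\begin{theorem}
\label{thm:opt}
In the model of Section~\ref{sec:model}, for the file and function assignment of Section~\ref{sec:scheme},
\begin{equation}
\label{eq:opt}
L_{\rm c}\leq\frac{r}{r-1}\,L^*\leq 2L^*.
\end{equation}
If $r=2$, then $L_{\rm c}=2L^*$.
\end{theorem}

Appendix~\ref{app:opt} contains the deduction and the case of equality.

\begin{remark}
The argument in \cite{wcj} still works when $Z$ is an arbitrary function of all the IVs, for instance the output of an interactive protocol or of a central server. Ours covers this case too. Discarding the nonnegative term $I(Z;A_k)$ in \eqref{eq:node}, instead of bounding it by $H(Z_k)$, gives $L\geq L_{\rm u}/(r+1)$. For $r\geq 2$ this still exceeds their bound $L_{\rm u}/(2r)$.
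\end{remark}

\section{Conclusion}

For independent uniform IVs, the near optimality of the hypercuboid Shuffle phase follows from two facts. It divides the uncoded load by $r-1$, and no valid Shuffle phase for the same assignment divides it by more than $r$. The second fact comes from counting how many nodes compute or request each IV. The bound is attained for $r=2$. For $r\geq3$, we have not determined where $L^*$ lies between $L_{\rm u}/r$ and $L_{\rm u}/(r-1)$.

\appendices

\section{Proof of Theorem \ref{thm:bound}}
\label{app:bound}

Fix a valid Shuffle phase with load $L$. List the IVs in any order as $v_1,\ldots,v_{QN}$ and put
\[
c_t=I(Z;v_t\mid v_1,\ldots,v_{t-1})\geq0.
\]
The IVs determine $Z$, so $\sum_t c_t=H(Z)$ by the chain rule. Let $E_k$ be the set of indices of the IVs in $A_k$ or $R_k$. For every node $k$,
\begin{align}
H(Z_k)+T|R_k|
&\overset{(a)}{\leq} I(Z;A_k)+I(Z;R_k\mid A_k)\nonumber\\
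&\overset{(b)}{=}\sum_{t\in E_k} I\big(Z;v_t\mid (v_s)_{s\in E_k,\,s<t}\big)\nonumber\\
&\overset{(c)}{\leq}\sum_{t\in E_k}c_t. \label{eq:node}
\end{align}
For $(a)$, each of $Z$ and $A_k$ determines $Z_k$, so $I(Z;A_k)\geq H(Z_k)$. Also, validity and independence give $I(Z;R_k\mid A_k)=H(R_k\mid A_k)=T|R_k|$. For $(b)$, both sides equal $I(Z;A_k,R_k)$ by the chain rule. For $(c)$, if $U$ is any collection of IVs other than $v_t$, independence gives $I(Z;v_t\mid U)=T-H(v_t\mid Z,U)$, and this cannot decrease when $U$ is enlarged.

An IV is computed by at most $r$ nodes and requested by at most one, so each index $t$ lies in at most $r+1$ of the sets $E_k$. Summing \eqref{eq:node} over $k$ and using $H(Z)\leq\sum_kH(Z_k)$, we get
\[
H(Z)+QNT\,L_{\rm u}\leq(r+1)H(Z).
\]
Since $H(Z)\leq\sum_k\ell_k=QNT\,L$, it follows that $L_{\rm u}\leq rL$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:opt}}
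\label{app:opt}

Theorems~\ref{thm:load} and~\ref{thm:bound} give $(r-1)L_{\rm c}=L_{\rm u}\leq rL^*$, which proves \eqref{eq:opt}.

For equality when $r=2$, we use the pairing pointed out for a $3\times3$ grid in \cite[Remark 1]{wcj2}. Take an unordered pair of points $x,y\in\mathcal{G}$ that differ in exactly one coordinate $i$, and let $j$ be the other coordinate. Let $V$ be the IVs requested by node $(i,x_i)$ from $\mathcal{B}_y$, and $V'$ those requested by node $(i,y_i)$ from $\mathcal{B}_x$. Each consists of $\eta q/(m_i-1)$ IVs. Node $(j,x_j)$ stores both batches and sends $V\oplus V'$. Node $(i,x_i)$ knows $V'$ and recovers $V$, and symmetrically node $(i,y_i)$ recovers $V'$. Every requested IV belongs to exactly one such pair, so doing this for all pairs is a valid Shuffle phase of load $L_{\rm u}/2=L_{\rm c}/2$. With \eqref{eq:opt}, this gives $L_{\rm c}=2L^*$. \hfill$\blacksquare$

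\end{document}
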